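\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\begin{document}

\begin{frontmatter}

\title{Online estimation of extreme $L^1$-multivariate expectiles under arbitrary dependence: near-optimal sample size in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
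We determine how many observations are needed to estimate an $L^1$-multivariate expectile at a high level $\alpha$, without multivariate regular variation and without equivalent tails. The $d$ losses are non-negative and their copula is arbitrary. Their margins satisfy an upper tail bound with a known index $\gamma<1$ and a lower bound on the hazard rate. For a small relative $\ell^1$-error $\delta$, we find the minimax sample size as an explicit function of $(d,\alpha,\delta)$, up to a power of $\ln(d/\delta)$, and attain it with an algorithm that reads each observation once. In fixed dimension it is $(1-\alpha)^{-1}\delta^{-\max\{3+2\gamma,\,2/(1-\gamma)\}}$, so the usual square-root rate of tail estimation cannot hold uniformly. The sample size grows polynomially with $d$ at first. For fixed $\delta$, it grows at most like a power of $\ln d$ once $d$ exceeds $1/(1-\alpha)$. Under a H\"older condition, both bounds extend to a functional covariate, with small ball probabilities whose radii agree up to a constant factor.
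\end{abstract}

\end{frontmatter}

\section{Introduction}

Expectiles were introduced in \cite{NP} as the minimizers of an asymmetric quadratic score. They owe their place in risk management to the fact that they are both coherent and elicitable at levels above $1/2$, see \cite{Ziegel}. Their estimation at levels $\alpha$ close to one is well understood for a single heavy-tailed loss. When the tail index is smaller than $1/2$ and $n(1-\alpha)\to\infty$, the sample expectile converges at the rate $\sqrt{n(1-\alpha)}$, see \cite{DGS}. Vectors of marginal expectiles are treated in \cite{PS} and functional covariates in \cite{GSU}.

Marginal expectiles ignore the dependence between positions. The $L^1$-multivariate expectile of \cite{MRS1} accounts for it and can be read as a capital allocation. In \cite{MRS1} it is computed by the Robbins--Monro method, which is reported to behave poorly at extreme levels; see \cite{KMT} for stochastic approximation of related allocations. This led to an asymptotic approach to \emph{Multivariate Extreme Expectiles} (MEEs). Under multivariate regular variation with equivalent tails, a limiting system of equations is derived in \cite{MRS2}, and an empirical version of it is solved in \cite{BDM}. Di Bernardino, Lalo\"e and Pakzad \cite{DLP} add a functional covariate and give rates of convergence, assuming that a quasi-Newton algorithm finds the global minimum of a non-convex loss. In these works the dimension is fixed. Minimax lower bounds exist for the spectral measure of linear factor models \cite{ZBMNW}, but we know of no published one for MEEs.

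The conclusion of \cite{DLP} raises two problems that we take up here. The first is to dispense with multivariate regular variation and equivalent tails. The second is to treat estimation and optimization together, by the methods of online optimization. Behind them lies a practical question: how much data does an MEE require when nothing is known about the dependence?

In this paper, we answer that question for non-negative losses whose margins satisfy one-sided tail and hazard bounds, with a known upper bound $\gamma<1$ on the tail indices. Our main result (Theorem \ref{th:main}) gives non-asymptotic upper and lower bounds on the sample size needed to reach a relative $\ell^1$-error $\delta$. They hold for every $d\ge2$ as soon as $1-\alpha$ and $\delta$ are smaller than a constant, and they match up to a power of $\ln(d/\delta)$. With a functional covariate we require a H\"older condition, and the two bounds involve small balls of comparable radii. The upper bound is attained by a one-pass algorithm that needs no initial guess. Without covariate, and up to logarithms, the theorem has the following consequences.
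\begin{itemize}
\item In fixed dimension, the minimax rate is $(n(1-\alpha))^{-1/(3+2\gamma)}$ if $\gamma\le1/2$ and $(n(1-\alpha))^{-(1-\gamma)/2}$ if $\gamma\ge1/2$. It is always slower than a cube root.
\item For fixed $\delta$ and $d\le(1-\alpha)^{-1/2}$, the cost of the dimension is polynomial. For $\gamma\le 1/2$, one needs $n(1-\alpha)$ of order $d^{(2+\gamma)/(1-\gamma)}$.
\item This cost saturates. At a fixed high level and in any dimension, the rate $n^{-1/4}$ is attained if $\gamma\le1/2$, and the rate $n^{-(1-\gamma)/2}$ otherwise. No sparsity or factor structure is assumed.
\end{itemize}
Our bounds are uniform over the dependence structure. They do not conflict with pointwise rates obtained under multivariate regular variation. They also show that the extrapolation beyond the sample sought in \cite{MRS2,BDM,DLP} cannot be achieved uniformly over our model.

The algorithm combines known devices: mirror descent \cite{NY}, restarts under a growth condition \cite{JN}, truncated gradients \cite{NNTJ,GDG}, and the rank-one updates of the online Newton step \cite{HAK}. For mirror descent with infinite variance, see also \cite{VYBVE}. The lower bound uses Assouad's method, see \cite{Tsybakov}. The new ingredients are a cubic growth inequality that holds for every copula, sharp bounds on the aggregate excess over the expectile, and a family of copulas for which these estimates are attained simultaneously.

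Section \ref{sec:notation} fixes the notation. Section \ref{sec:mee} defines functional MEEs and the tail model, and states the growth inequality. The estimator is built in Section \ref{sec:algo}. Section \ref{sec:main} contains the assumptions, the main result, its reduction to two propositions, and a discussion of the hypotheses. These propositions are proved in Section \ref{sec:proofs}, and the auxiliary results in Section \ref{sec:aux}.

\section{Notation and preliminaries}\label{sec:notation}

Let $d\ge2$, let $(E,\|\cdot\|_E)$ be a separable Banach space, and let $(X,Y)$ be a random pair in $[0,\infty)^d\times E$. We fix a version $(P_{y'})_{y'\in E}$ of the conditional law of $X$ given $Y=y'$, and a point $y\in E$ such that
\[
\psi_y(h):=\p(\|Y-y\|_E\le h)>0,\qquad h>0 .
\]
The law of $X$ given $\|Y-y\|_E\le h$ is denoted by $P_{y,h}$. The case without covariate corresponds to $Y=y$ almost surely, so that $\psi_y\equiv1$.

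On $\R^d$, the symbol $\|\cdot\|$ stands for the $\ell^1$-norm, and $\one=(1,\dots,1)$. For a level $\alpha\in[1/2,1)$ we put
\[
\eps:=\frac{1-\alpha}{\alpha}\in(0,1].
\]
For $x\in\R^d$, define the random quantities
\[
S(x):=\sum_{j=1}^d(X_j-x_j)_+,\quad T(x):=\sum_{j=1}^d(x_j-X_j)_+,\quad W(x):=S(x)+\eps T(x),\quad I(x):=\big(\one_{\{X_j>x_j\}}\big)_{1\le j\le d}.
\]
For $M>0$, set
\begin{equation}\label{eq:g}
g(x):=-S(x)I(x)+\eps T(x)(\one-I(x)),\qquad g^M(x):=-(S(x)\wedge M)I(x)+\eps T(x)(\one-I(x)).
\end{equation}

Three parameters $\gamma\in(0,1)$, $K\ge2$ and $\beta>0$ are fixed throughout. The letters $c,C$ denote positive constants that depend only on $(\gamma,K)$ and may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$. The dimension enters our bounds through
\begin{equation}\label{eq:dims}
d_1:=d\wedge\eps^{-1},\qquad d_2:=d\wedge\eps^{-1/2},\qquad \varrho:=d_2^{\gamma/(1-\gamma)},\qquad p_*:=\eps/\varrho .
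\end{equation}

\section{Functional MEEs and optimum system}\label{sec:mee}

Let $P$ be a law on $[0,\infty)^d$ whose margins are integrable and absolutely continuous, with densities $f_j$ and survival functions $\overline F_j$.

\begin{definition}[Multivariate $L^1$-expectile, \cite{MRS1,DLP}]
An $L^1$-expectile of $P$ at level $\alpha$ is a minimizer over $\R^d$ of
\[
\Phi_P(x):=\tfrac12\,\E_P\big[S(x)^2-\|X\|^2+\eps\,T(x)^2\big].
\]
The functional MEE at $y$ is the $L^1$-expectile $e_y$ of $P_y$.
\end{definition}

The term $\|X\|^2$ only serves to avoid a second moment assumption. The function $\Phi_P$ is finite, convex and differentiable, with $\nabla\Phi_P(x)=\E_P\,g(x)$. With $\mu=\E\|X\|$, one has $2\Phi_P(x)\ge\|x_-\|^2-2\mu\|x_+\|+\eps(\|x_+\|-\mu)_+^2$, so minimizers exist. They are the solutions $e$ of the optimum system
\begin{equation}\label{eq:system}
\E[S(e)I_j(e)]=\eps\,\E[T(e)(1-I_j(e))],\qquad 1\le j\le d,
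\end{equation}
which forces $e_j>0$ for every $j$.

\begin{definition}[Marginal tails model]\label{def:model}
The law $P$ belongs to $\mathcal P=\mathcal P(d,\alpha,\gamma,K)$ if, for some solution $e$ of \eqref{eq:system} and every $1\le j\le d$,
\begin{enumerate}[label=($\mathcal H$\arabic*)]
\item\label{H1} $\overline F_j(ts)\le K\,t^{-1/\gamma}\,\overline F_j(s)$ for all $s\ge e_j$ and $t\ge1$;
\item\label{H2} $K\,s\,f_j(s)\ge\overline F_j(s\vee e_j)$ for almost all $s\ge e_j/2$;
\item\label{H3} $\overline F_j(e_j)\le1/4$ and $\E\|X\|\le\|e\|/4$.
\end{enumerate}
\end{definition}

Condition \ref{H1} bounds the tail indices by $\gamma$, Condition \ref{H2} excludes gaps in the tails, and Condition \ref{H3} says that the level is high. For the usual margins, they hold at all high levels for every copula (Lemma \ref{lem:class}).

The score is not strictly convex. If all the $X_j$ lie on the same side of their thresholds, a small transfer of capital between coordinates leaves it unchanged. The curvature of $\Phi_P$ can therefore vanish. The next result, proved in Section \ref{sec:aux}, says that cubic growth always remains.

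\begin{proposition}[Cubic growth for every copula]\label{prop:growth}
Let $P\in\mathcal P$. For every $x\in[0,\infty)^d$,
\begin{equation}\label{eq:growth}
G(x):=\ip{\nabla\Phi_P(x)}{x-e}\ \ge\ c\,\frac{\eps}{\varrho\,d_1}\,\frac{\|x-e\|^3}{\|x\|+\|e\|}.
\end{equation}
In particular, the expectile $e=e(P)$ is unique.
\end{proposition}

\section{Online approximation of the optimum problem}\label{sec:algo}

\subsection{Scaling quantities}

For a relative accuracy $\delta\in(0,1]$, define
\begin{equation}\label{eq:k}
\eta(\delta):=\frac{\delta^2}{\varrho\,d_1},\qquad
q(\delta):=\begin{cases}1\wedge(\delta d/d_1)&\text{if }\gamma<1/2,\\[2pt] \eta(\delta)^{1/(1-\gamma)}&\text{if }\gamma\ge1/2,\end{cases}\qquad
k(\delta):=\frac{\varrho\,q(\delta)^{1-2\gamma}}{\eta(\delta)^2}.
\end{equation}
By \eqref{eq:growth}, it is enough to solve \eqref{eq:system} with a relative precision of order $\eta(\delta)$. In the least favourable models, all the information is carried by an event of probability of order $p_*q(\delta)$. The number $k(\delta)$ will be the required value of $n\eps$. For $s\ge1$,
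\begin{equation}\label{eq:scaling}
\eta(\delta/s)=\eta(\delta)/s^2,\qquad k(\delta)\le k(\delta/s)\le s^Ck(\delta),\qquad \varrho\le k(\delta)\le(d/\delta)^C .
\end{equation}

\subsection{One stage of the algorithm}\label{sec:stage}

Fix a parameter $L\ge4$. A stage receives a centre $z\in[0,\infty)^d$ and a radius $r>0$. We describe it when $\|z\|+r=1$. In general, one divides $z$, $r$ and the data by $\|z\|+r$, and multiplies the output by the same number.

Put $\tau:=r/L$, evaluate $\eta,q,k$ at $\tau$, and set
\begin{equation}\label{eq:tuning}
N:=\lceil L^4k/\eps\rceil,\qquad \lambda:=L\eta k/\tau,\qquad M:=2\varrho\,q^{-\gamma},\qquad R:=2\varrho\,\eta^{-\gamma/(1-\gamma)} .
\end{equation}
Then $2\varrho\le M\le R$. Also $\lambda\ge L$, because $q^{1-2\gamma}\ge\tau$. Let
\[
\mathcal K:=\{x\in[0,\infty)^d:\|x-z\|\le r\},\qquad \varphi(x):=4\ln(2d)\,\|x-z\|_\varsigma^2,\qquad \varsigma:=1+1/\ln(2d).
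\]
The function $\frac12\|\cdot\|_\varsigma^2$ is $(\varsigma-1)$-strongly convex for the $\ell^\varsigma$-norm \cite{BCL}, and $\|\cdot\|\le\exp(1)\|\cdot\|_\varsigma$. Hence
\[
D(x,x'):=\varphi(x)-\varphi(x')-\ip{\nabla\varphi(x')}{x-x'}\ge\tfrac12\|x-x'\|^2 .
\]

Start from $x^1=z$ and $A_0=\mathrm{Id}$. For $t=1,\dots,N$, read a new observation and use it to compute $g^M_t:=g^M(x^t)$ and $g^R_t:=g^R(x^t)$ from \eqref{eq:g}. Let $u_t:=g^M_t/(4M)$ if $\gamma<1/2$ and $q<1$, which we call the \emph{Newton case}, and let $u_t:=0$ otherwise. Then update
\begin{equation}\label{eq:update}
A_t:=A_{t-1}+u_tu_t^\top,\qquad x^{t+1}:=\argmin_{x\in\mathcal K}\big\{\ip{g^R_t}{x}+V_t(x,x^t)\big\},
\end{equation}
where $V_t(x,x'):=\lambda D(x,x')+\frac12(x-x')^\top A_t(x-x')$. The output of the stage is $\bar x:=N^{-1}\sum_{t=1}^Nx^t$.

\subsection{The estimator}

\begin{definition}[Online estimator]\label{def:algo}
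The algorithm with accuracy $\delta$ and parameter $L$ proceeds as follows.
\begin{enumerate}
\item Read $N_0:=\lceil L/p_*\rceil$ observations. Set $z:=0$, and let $r$ be $d$ times the largest of their $\ell^1$-norms.
\item While $r>\delta(\|z\|+r)/3$, run one stage from $(z,r)$ and replace $(z,r)$ by $(\bar x,r/2)$.
\item Return $z$. If the data run out earlier, return the current value of $z$.
\end{enumerate}
Given $n$ independent copies of $(X,Y)$ and a bandwidth $h$, the estimator $\hat e_{n,y}$ is the output of the algorithm with accuracy $\delta/3$, applied to the responses whose covariate lies within distance $h$ of $y$.
\end{definition}

\section{Sample complexity of functional MEEs}\label{sec:main}

\subsection{Required assumptions}

The law of $Y$ is arbitrary and fixed. We denote by $\mathcal M$ the set of conditional laws $(P_{y'})_{y'\in E}$ that satisfy the two conditions below.
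\begin{enumerate}[label=(\Roman*)]
\item\label{A1} The laws $P_y$ and $P_{y,h}$, $0<h\le1$, belong to $\mathcal P$.
\item\label{A2} If $\|y'-y\|_E\le1$, then $\|\E_{P_{y'}}g(e_y)\|_\infty\le\eps\,\|e_y\|\,\|y'-y\|_E^\beta$.
\end{enumerate}
A larger H\"older constant or a smaller neighbourhood can be absorbed by rescaling $\|\cdot\|_E$. Without covariate, the assumptions reduce to $P_y\in\mathcal P$.

\subsection{Main result}

\begin{theorem}[Minimax sample size]\label{th:main}
There are constants $c,C>0$, depending only on $(\gamma,K)$, such that the following holds for all $d\ge2$, $0<\eps\le c$ and $0<\delta\le c$.
\begin{enumerate}[label=(\roman*)]
\item Let $L\ge4\vee\ln(3d/\delta)$ and $0<h^\beta\le c\,\eta(\delta)$. If $n\,\eps\,\psi_y(h)\ge L^Ck(\delta)$, then the estimator of Definition \ref{def:algo} satisfies
\[
\sup_{\mathcal M}\ \p\big(\|\hat e_{n,y}-e_y\|>\delta\|e_y\|\big)\le C/L .
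\]
\item Let $h^\beta=C\,\eta(\delta)$. If $n\,\eps\,\psi_y(h)\le c\,k(\delta)$, then every estimator $\tilde e$ based on the $n$ observations satisfies
\[
\sup_{\mathcal M}\ \p\big(\|\tilde e-e_y\|>\delta\|e_y\|\big)\ge1/4 .
\]
When $d\eps\le\delta$, this remains true in a submodel where the margins are known Pareto laws of index $\gamma$ that do not depend on the covariate.
\end{enumerate}
\end{theorem}

Let $n^\star$ be the least $n$ for which some estimator makes the above supremum smaller than $1/4$. The theorem gives
\begin{equation}\label{eq:nstar}
\frac{c\,k(\delta)}{(1-\alpha)\,\psi_y\big((C\eta(\delta))^{1/\beta}\big)}\ \le\ n^\star\ \le\ \frac{C\,k(\delta)\ln^C(d/\delta)}{(1-\alpha)\,\psi_y\big((c\,\eta(\delta))^{1/\beta}\big)} .
\end{equation}
Substituting \eqref{eq:k} yields the next statement. In it, $\approx$ means equality up to a power of $\ln(d/\delta)$ and up to constants that may depend on the quantities held fixed.

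\begin{corollary}\label{cor}
Let $\eps,\delta\le c$.
\begin{enumerate}[label=(\alph*)]
\item Fix $d$, and suppose that $\psi_y(h)$ is of order $h^a$ as $h\to0$, where $a=0$ covers the case without covariate. Then
\[
n^\star\approx(1-\alpha)^{-1}\,\delta^{-\max\{3+2\gamma,\ 2/(1-\gamma)\}-2a/\beta}.
\]
\item Fix $\delta$. Without covariate, $n^\star\approx(1-\alpha)^{-1}\varrho\,(\varrho d_1)^{\max\{2,\ 1/(1-\gamma)\}}$. The right-hand side is constant in $d$ for $d\ge1/\eps$.
\item Fix $\alpha$. Without covariate, $n^\star\approx\min\{d^{1-2\gamma}\delta^{-3-2\gamma},\ \delta^{-4}\}$ if $\gamma<1/2$, and $n^\star\approx\delta^{-2/(1-\gamma)}$ if $\gamma\ge1/2$.
\end{enumerate}
\end{corollary}

\begin{remark}[About the rate]
Fix $d$ and let $\alpha_n\to1$. By Theorem \ref{th:main} and a diagonal argument, an estimator that is consistent uniformly over $\mathcal M$ exists if and only if $n(1-\alpha_n)\to\infty$. For covariates of exponential type \cite{FV}, where $-\ln\psi_y(h)$ is of order $h^{-a}$, the bounds \eqref{eq:nstar} give the exact rate $(\ln(n(1-\alpha_n)))^{-\beta/(2a)}$.
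\end{remark}

\begin{remark}[About the algorithm]
Each observation is read once and then discarded. It triggers at most one strongly convex program \eqref{eq:update} in $d$ variables, which we take to be solved exactly. The algorithm stores $O(d^2)$ real numbers, and $O(d)$ outside the Newton case. It uses no estimate of a quantile, a tail ratio or a tail dependence function.
\end{remark}

Theorem \ref{th:main} rests on the two following propositions, whose proofs occupy Section \ref{sec:proofs}.

\begin{proposition}[Convergence of the online algorithm]\label{prop:upper}
Let $P\in\mathcal P$, $\delta\le1/2$ and $L\ge4\vee\ln(d/\delta)$. Apply the algorithm with accuracy $\delta$ to an infinite independent sample from $P$. With probability at least $1-C/L$, it stops after at most $L^Ck(\delta)/\eps$ observations and its output satisfies $\|z-e(P)\|\le\delta\|e(P)\|$.
\end{proposition}

\begin{proposition}[Least favourable copulas]\label{prop:lower}
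Let $\eps,\delta\le c$ and $h^\beta\ge C\eta(\delta)$. If $n\eps\psi_y(h)\le ck(\delta)$, then every estimator satisfies $\sup_{\mathcal M}\p(\|\tilde e-e_y\|>c\delta\|e_y\|)\ge1/4$. When $d\eps\le\delta$, the supremum may be restricted to conditional laws that all share the same Pareto margins of index $\gamma$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (ii) follows from Proposition \ref{prop:lower}, applied with $\delta/c$ in place of $\delta$, and from \eqref{eq:scaling}.

For part (i), let $e'=e(P_{y,h})$ and $t=\|e_y-e'\|/\|e_y\|$. Averaging \ref{A2} over the ball gives $\|\nabla\Phi_{P_{y,h}}(e_y)\|_\infty\le\eps\|e_y\|h^\beta$. Proposition \ref{prop:growth}, applied to $P_{y,h}$ at $x=e_y$, then yields $t^2\le C\varrho d_1h^\beta(2+t)$. Hence $t\le\delta/3$ when $h^\beta\le c\eta(\delta)$ with $c$ small.

Extend the sample to an infinite one. The retained responses are independent with law $P_{y,h}$. By Proposition \ref{prop:upper}, outside an event of probability $C/L$, the algorithm needs at most $N^*=L^Ck(\delta/3)/\eps$ of them and returns a point within $\delta\|e'\|/3$ of $e'$. We may assume $N^*\ge L$. By \eqref{eq:scaling}, the condition on $n$ ensures $n\psi_y(h)\ge2N^*$ once the constant in the theorem is large enough. Chebyshev's inequality shows that the first $n$ pairs contain at least $N^*$ retained ones, except with probability $2/L$. The relative error is then at most $\frac\delta3(1+\frac\delta3)+\frac\delta3\le\delta$.
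\end{proof}

\subsection{Hypothesis discussion}

The expectile enters Definition \ref{def:model} only as a threshold. The next lemma, proved in Section \ref{sec:aux}, shows that the model places no restriction on the copula at high levels.

\begin{lemma}\label{lem:class}
Let $F_1,\dots,F_d$ be absolutely continuous laws on $[0,\infty)$ with unbounded supports. Suppose that, for some $s_0$, all $s\ge s_0$ and all $t\ge1$,
\begin{equation}\label{eq:margins}
\overline F_j(ts)\le Kt^{-1/\gamma}\,\overline F_j(s),\qquad Ksf_j(s)\ge\overline F_j(s).
\end{equation}
Then there is $\alpha_0<1$ such that, for every $\alpha\ge\alpha_0$, all the laws with these margins belong to $\mathcal P$.
\end{lemma}

\begin{itemize}
\item Condition \eqref{eq:margins} holds with $K=2$ for Pareto, Lomax, Burr and Fr\'echet laws of tail index at most $\gamma$, and for log-normal and exponential laws. Different coordinates may be of different types and scales. The inequalities are linear in the law, so they pass to mixtures such as $P_{y,h}$ when $s_0$ is common to the laws being mixed.
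\item Condition \ref{A2} is a H\"older condition on the system \eqref{eq:system}, whose two sides are of order $\eps\|e_y\|$. It holds, for instance, if each bivariate margin of $P_{y'}$ has a density with respect to that of $P_y$ that differs from one by at most $\|y'-y\|_E^\beta/2$.
\item When $d\eps>\delta$, the margins in our lower bound are exactly Pareto above the expectile but carry extra mass just below it. In that range we do not claim the lower bound for exactly Pareto margins.
\end{itemize}

\section{Proofs of Propositions \ref{prop:upper} and \ref{prop:lower}}\label{sec:proofs}

We use two lemmas, proved in Section \ref{sec:aux}. For $x,z\in\R^d$, put
\[
B_j(x,z):=|X_j-x_j|\,|I_j(x)-I_j(z)|,\qquad B(x,z):=\sum_{j=1}^dB_j(x,z)\le\|x-z\| .
\]
Let $\Lambda_j(s):=|s-x_j|\wedge|s-z_j|$ if $s$ lies between $x_j$ and $z_j$, and $\Lambda_j(s):=0$ otherwise.

\begin{lemma}\label{lem:identity}
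One has
\begin{equation}\label{eq:linear}
-\ip{I(x)}{x-z}=S(x)-S(z)+B(z,x),\qquad \ip{\one-I(x)}{x-z}=T(x)-T(z)+B(z,x).
\end{equation}
Moreover, for any integrable $X$,
\begin{equation}\label{eq:identity}
\E\ip{g(x)-g(z)}{x-z}=\E\big[(S(x)-S(z))^2\big]+\eps\,\E\big[(T(x)-T(z))^2\big]+\sum_{j=1}^d\Gamma_j,
\end{equation}
where
\begin{equation}\label{eq:tent}
\Gamma_j:=\E\big[W(x)B_j(z,x)+W(z)B_j(x,z)\big]\ \ge\ \tfrac12\big(|x_j-z_j|\vee\eps\|x-z\|\big)\,\E\,\Lambda_j(X_j).
\end{equation}
\end{lemma}

For $z=e$, the left-hand side of \eqref{eq:identity} is $G(x)$.

\begin{lemma}\label{lem:tails}
Let $P\in\mathcal P$, with the unit chosen so that $\|e\|=1$, and write $S=S(e)$ and $I=I(e)$.
\begin{enumerate}[label=(\alph*)]
\item $\eps/2\le\E[SI_j]\le\eps$ for every $j$, and $\E S\le d\eps\wedge C\sqrt\eps\le Cd_2\eps$.
\item $\p(S>s)\le Cp_*(\varrho/s)^{1/\gamma}$ for every $s>0$.
\item There is $c_0>0$, depending only on $(\gamma,K)$, such that $\p(A)\le c_0p_*$ implies $\E[S\one_A]\le\eps/4$. In particular, $\overline F_j(e_j)>c_0p_*$ for every $j$.
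\item $\E[(S\wedge2\varrho)^2]\le C\eps\varrho$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Proposition \ref{prop:upper}}

Consider a stage started from $(z,r)$ with $\|z-e\|\le r$ and $r>\delta(\|z\|+r)/3$. Steps 1 to 3 show that its output satisfies
\begin{equation}\label{eq:stage}
\E\|\bar x-e\|^3\le C(r/L)^3 .
\end{equation}
We normalize $\|z\|+r=1$ and use the notation of Section \ref{sec:stage}. Then $e\in\mathcal K$, and $\|x\|\le1$ on $\mathcal K$. Since $\tau\ge\delta/(3L)$, the logarithms of $d$, $R$ and $N\eps$ are at most $CL$. Proposition \ref{prop:growth} reads
\begin{equation}\label{eq:growth2}
G(x)\ge c\,\eps\eta\,\|x-e\|^3/\tau^2,\qquad x\in\mathcal K .
\end{equation}
On $\mathcal K$ one has $T(x)\le1$ and $S(x)\le S(e)+1$. Lemma \ref{lem:tails}(b) therefore gives
\begin{equation}\label{eq:tailx}
\p(S(x)>s)\le Cp_*(\varrho/s)^{1/\gamma},\qquad s\ge2,\quad x\in\mathcal K .
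\end{equation}
Set $\mathcal G:=\sum_{t=1}^N\E\,G(x^t)$, which is finite because $\mathcal K$ is compact.

\medskip\noindent\emph{Step 1: a pathwise inequality.} The first order condition in \eqref{eq:update} gives the usual inequality for Bregman divergences,
\[
\ip{g^R_t}{x^{t+1}-e}\le V_t(e,x^t)-V_t(e,x^{t+1})-V_t(x^{t+1},x^t).
\]
Also $V_t(e,x^t)=V_{t-1}(e,x^t)+\frac12\ip{u_t}{x^t-e}^2$. Put $\zeta_t:=\ip{g^R_t}{x^t-x^{t+1}}-V_t(x^{t+1},x^t)$. Summing over $t$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^N\ip{g^R_t}{x^t-e}\le V_0(e,z)+\frac12\sum_{t=1}^N\ip{u_t}{x^t-e}^2+\sum_{t=1}^N\zeta_t .
\end{equation}
By \eqref{eq:tuning}, $V_0(e,z)\le C\lambda Lr^2=CL^4k\eta\tau\le CN\eps\eta\tau$.

Fix $x\in\mathcal K$. By \eqref{eq:tailx}, $\E(S(x)-R)_+\le Cp_*\varrho^{1/\gamma}R^{1-1/\gamma}\le C\eps\eta$. Hence
\begin{equation}\label{eq:bias}
\E\ip{g^R(x)}{x-e}\ge G(x)-C\eps\eta\|x-e\|\ge\tfrac34G(x)-C\eps\eta\tau .
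\end{equation}
The last step uses \eqref{eq:growth2} when $\|x-e\|$ exceeds a large multiple of $\tau$, and is immediate otherwise.

Next, write $B=B(e,x)\le2$. By \eqref{eq:linear},
\[
\ip{g^M(x)}{x-e}=(S(x)\wedge M)\big(S(x)-S(e)+B\big)+\eps T(x)\big(T(x)-T(e)+B\big).
\]
As $M\ge2$, we have $(S(x)\wedge M)^2B^2\le M^2S(x)B$ and $\eps^2T(x)^2B^2\le M^2\eps T(x)B$. Thus
\[
\ip{g^M(x)}{x-e}^2\le4M^2\big[(S(x)-S(e))^2+\eps(T(x)-T(e))^2+W(x)B\big].
\]
By \eqref{eq:identity}, the bracket has expectation at most $G(x)$. The point $x^t$ is independent of the $t$-th observation, so the second term on the right of \eqref{eq:regret} has expectation at most $\mathcal G/4$. Together with \eqref{eq:bias}, this gives
\begin{equation}\label{eq:half}
\tfrac12\,\mathcal G\le CN\eps\eta\tau+\E\sum_{t=1}^N\zeta_t .
\end{equation}

\medskip\noindent\emph{Step 2: the noise terms.} Let $M'=M$ in the Newton case and $M'=2\varrho$ otherwise. If $\gamma<1/2$ then $M'=M$, and if $\gamma\ge1/2$ then $R=M$. In both cases $s^{2-1/\gamma}\le M^{2-1/\gamma}$ on $[M',R]$. By \eqref{eq:tailx}, for every $x\in\mathcal K$,
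\begin{equation}\label{eq:second}
\int_{M'}^R2s\,\p(S(x)>s)\,\mathrm ds\le Cp_*\varrho^{1/\gamma}M^{2-1/\gamma}\ln R\le CL\,\eps\varrho\,q^{1-2\gamma}=C\lambda\,\eps\eta\tau .
\end{equation}

Outside the Newton case, we use $\zeta_t\le\|g^R_t\|_\infty^2/(2\lambda)$ and
\[
\|g^R(x)\|_\infty^2\le2(S(x)-S(e))^2+2(S(e)\wedge R)^2+\eps^2 .
\]
Here $q^{1-2\gamma}\ge1$, so $\eps\varrho\le\lambda\eps\eta\tau$. Lemma \ref{lem:tails}(d) and \eqref{eq:second} at $x=e$ give $\E\|g^R(x)\|_\infty^2\le2G(x)+C\lambda\eps\eta\tau$. Since $\lambda\ge4$,
\begin{equation}\label{eq:noise}
\E\sum_{t=1}^N\zeta_t\le\tfrac14\,\mathcal G+CN\eps\eta\tau .
\end{equation}

In the Newton case, we split the gradient between the two parts of $V_t$:
\[
\zeta_t\le\tfrac12(g^M_t)^\top A_t^{-1}g^M_t+\frac{\|g^R_t-g^M_t\|_\infty^2}{2\lambda}.
\]
The second term has expectation at most $C\eps\eta\tau$, by \eqref{eq:second}. The first equals $8M^2u_t^\top A_t^{-1}u_t$. As in \cite{HAK},
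\[
\sum_{t=1}^Nu_t^\top A_t^{-1}u_t=\sum_{t=1}^N\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le\ln\det A_N\le d\,\ln\Big(1+\sum_{t=1}^N\|u_t\|_\infty^2\Big).
\]
Now $\|g^M(x)/(4M)\|_\infty^2\le(S(x)-S(e))^2+S(e)+\eps$, and this has expectation at most $G(x)+2d\eps$. We use Jensen's inequality, and then $\ln(a+b)\le\ln(a+b_0)+b/b_0$ with $b_0=32dM^2$. This yields
\[
8M^2\,\E\sum_{t=1}^Nu_t^\top A_t^{-1}u_t\le8dM^2\ln(1+2Nd\eps+\mathcal G)\le CdM^2L+\tfrac14\,\mathcal G .
\]
In this case $q=\tau d/d_1$, so $dM^2=4k\eta\tau$ and $dM^2L\le4N\eps\eta\tau$. Hence \eqref{eq:noise} holds again.

\medskip\noindent\emph{Step 3: end of the stage.} By \eqref{eq:half} and \eqref{eq:noise}, $\mathcal G\le CN\eps\eta\tau$. Then \eqref{eq:growth2} and convexity give $\E\|\bar x-e\|^3\le C\tau^3$, which is \eqref{eq:stage}.

\medskip\noindent\emph{Step 4: initialization and restarts.} The largest coordinate of $e$ is at least $\|e\|/d$. By Lemma \ref{lem:tails}(c), each observation exceeds it with probability at least $c_0p_*$. The initial radius $r_0$ is therefore at least $\|e\|$, except with probability $\exp(-c_0L)$. Since $\|X\|\le\|e\|+S(e)$, Lemma \ref{lem:tails}(b) shows that $r_0\le2dL^2\varrho\|e\|$, except with probability $CN_0p_*L^{-2/\gamma}\le C/L$.

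Suppose that both bounds hold. Then $\|z-e\|\le r$ initially, and at most $CL$ halvings bring $r$ below $\delta\|e\|/3$. By \eqref{eq:stage}, applied conditionally on the past, and Markov's inequality, each stage preserves the inequality $\|z-e\|\le r$ except with probability $C/L^3$. So, outside a further event of probability $C/L^2$, it holds throughout these $CL$ stages. It implies $\|z\|+r\ge\|e\|$, and hence the algorithm stops within these stages.

At the stopping time, put $b=\|z\|+r$. Then $r\le\delta b/3$ and $\|e\|\ge b-2r\ge b/3$, so $\|z-e\|\le\delta\|e\|$. By \eqref{eq:scaling}, the number of observations read is at most
\[
N_0+CL\,\big\lceil L^4k(\delta/(3L))/\eps\big\rceil\le L^Ck(\delta)/\eps .
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

The construction has two kinds of coordinates. The \emph{pairs} coincide near their thresholds, so that $\Phi$ is almost flat in the direction that separates their two members. The \emph{drivers} make the aggregate excess very large on a rare event, on which the members of a pair differ. A slight asymmetry on that event moves the expectile.

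It is enough to work in some dimension $d'\le d$. Indeed, split one coordinate of $X$ into $d-d'+1$ equal parts, and do the same with $x$. This leaves $S$, $T$ and the indicators unchanged. The expectile is therefore split in the same way, and Conditions \ref{A1} and \ref{A2} are preserved. Adding the parts back does not increase the $\ell^1$-error of an estimator. Below, $d_1,d_2,\varrho$ and $\eta=\eta(\delta)$, $q=q(\delta)$, $k=k(\delta)$ always refer to the original $d$.

\medskip\noindent\emph{Step 1: the model.} Let $\kappa>0$ be a small constant with $1/\kappa$ an integer, to be fixed in Step 2. Assume $\eps\le\kappa^4$ and $\delta\le\kappa$. Put
\[
(m,\ell):=\big(\lfloor\kappa\min\{d,1/(\eps\delta)\}\rfloor,\ \lfloor\kappa d_2\rfloor\big)\quad\text{if }d\ge\kappa^{-2},\qquad (m,\ell):=(1,0)\quad\text{otherwise}.
\]
In the first case $1/\kappa\le\ell\le m$. There are $m$ pairs, and $2\ell$ drivers divided into two groups of size $\ell$:
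\[
X_{j,\pm}=\frac{Z_{j,\pm}}m,\quad Z_{j,\pm}=\Big(\frac p{U_{j,\pm}}\Big)^\gamma\quad(1\le j\le m),\qquad\quad X_i=\frac{Z_i}\ell,\quad Z_i=\Big(\frac{\bar p}{U_i}\Big)^\gamma\quad(1\le i\le2\ell).
\]
We call $1/m$ and $1/\ell$ the weights, and the variables $U$ the ranks. The numbers $p\le\bar p$ are chosen in Step 2. Set
\[
Q:=\kappa qp,\qquad J_1:=(0,Q],\qquad J_2:=(Q,2Q],\qquad p_\pm:=p(1\pm\delta)^{-1/\gamma},\qquad \bar p_-:=\bar p(1-\delta)^{-1/\gamma}.
\]

Let $\xi\in\{-1,1\}^m$ be a random vector of signs. Independently of $\xi$, draw one of the disjoint events below, or the complement of their union.
\begin{center}
\begin{tabular}{lll}
\toprule
Event & Probability & Ranks\\
\midrule
$\mathcal S_1$ & $Q$ & $U_{j,\xi_j}\in J_2$ for all $j$; all drivers in $J_1$\\
$\mathcal S_2$ & $Q$ & $U_{j,-\xi_j}\in J_1$ for all $j$; all drivers in $J_2$\\
$\mathcal S_3$ & $Q$ & $U_{j,\xi_j}\in J_1$ and $U_{j,-\xi_j}\in J_2$ for all $j$\\
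$\mathcal C_a$, $a=1,2$ & $p_+/2-Q$ & all $U_{j,\pm}\in(2Q,p_+]$; drivers of group $a$ in $(2Q,p_+/2+Q]$\\
$\mathcal D_j$, $j\le m$ & $p_--p_+$ & $U_{j,+}=U_{j,-}\in(p_+,p_-]$\\
$\mathcal D'_i$, $i\le2\ell$ & $\bar p_--p_+/2-Q$ & $U_i\in(p_+/2+Q,\bar p_-]$\\
\bottomrule
\end{tabular}
\end{center}
A rank that is not listed is \emph{low}: it lies in $(p_-,1)$ for a member of a pair and in $(\bar p_-,1)$ for a driver, which means $Z<1-\delta$. Given $\xi$ and the event, the ranks are uniform on their intervals, and independent apart from the equality on $\mathcal D_j$. Adding up the probabilities shows that each rank is uniform on $(0,1)$ given $\xi$. The margins are thus Pareto, whatever the law of $\xi$.

If $d\eps>\delta$, we make one change. On $\mathcal D_j$, each $Z$ outside the pair $j$ is drawn uniformly on $(1-2\delta,1-\delta)$ instead.

We only consider parameters with $p\le C\eps$ and, when there are drivers, $\bar p\le C\ell\eps$, where $C$ does not depend on $\kappa$. The listed events then have total probability $O(\eps+m\eps\delta+\ell^2\eps)=O(\kappa)$. So the construction is well defined for small $\kappa$, and $\E\|X\|\to0$ as $\kappa\to0$. In both versions, each $Z$ has its Pareto density on $(1-\delta,\infty)$ and at least half of that density everywhere.

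\medskip\noindent\emph{Step 2: calibration.} Let $x(u,v,w)$ be the point with $x_{j,+}=u/m$, $x_{j,-}=v/m$ and $x_i=w/\ell$; when $\ell=0$ we set $w=1$. Let $x^0=x(1,1,1)$. We choose the parameters so that $\nabla\Phi(x^0)=0$ when the signs are independent and fair. By symmetry, there is one equation for the pairs and one for the drivers.

Suppose $\ell>0$. Put $s=\bar p^\gamma p^{1-\gamma}/\eps$ and $t=\bar p/(\ell\eps)$, and let $(s,t)$ range over a fixed compact subset of $(0,\infty)^2$. As $\kappa\to0$, uniformly in the other parameters, $p/\eps\to0$ and $p/\bar p\to0$. Integrating $(\bar p/U)^\gamma-1$ over the intervals of the table gives
\[
\E[S(x^0)\one_{\mathcal C_a}]=\frac{2^{\gamma-1}s}{1-\gamma}\,\eps+o(\eps),\qquad \E[S(x^0)\one_{\mathcal D'_i}]=\frac{\gamma t}{1-\gamma}\,\eps+o(\eps).
\]
Each $\mathcal S_a$ contributes $O(\bar p^\gamma Q^{1-\gamma})=o(\eps)$, and each $\mathcal D_j$ contributes $O(p)=o(\eps)$. A member of a pair exceeds its threshold on both $\mathcal C_1$ and $\mathcal C_2$, and a driver on only one of them. Since $\|x^0\|=4$, the right-hand sides of \eqref{eq:system} equal $4\eps+o(\eps)$. The two equations thus read
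\[
\frac{2^\gamma s}{1-\gamma}=4+o(1),\qquad \frac{2^{\gamma-1}s+\gamma t}{1-\gamma}=4+o(1),
\]
with error terms that are continuous in $(s,t)$. The limiting system is invertible and has a positive solution. For small $\kappa$, Brouwer's theorem gives an exact solution near it.

Suppose $\ell=0$, and put $\pi=\gamma p/(1-\gamma)$. At $x^0$, the left-hand side of \eqref{eq:system} lies in $[\pi,2\pi]$ and the right-hand side in $[\eps,2\eps]$. The intermediate value theorem gives a solution with $\eps/2\le\pi\le2\eps$.

We now fix $\kappa$, depending only on $\gamma$. Then $1/m\asymp1/d+\eps\delta$. Using also $q\le1\wedge(\delta d/d_1)$, we obtain
\begin{equation}\label{eq:orders}
p\asymp\frac\eps\varrho,\qquad \Big(\frac{\bar p}p\Big)^\gamma\asymp\varrho\ \ \text{if }\ell>0,\qquad \frac1m+\eps\asymp\frac1{d_1},\qquad \frac qm\le\frac{C\delta}{d_1},\qquad \frac p{d_1}\asymp\frac{\eps\eta}{\delta^2}.
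\end{equation}

\medskip\noindent\emph{Step 3: the effect of biased signs.} Let $\omega:=\kappa'\eta\,q^{\gamma-1}$, where $\kappa'\le1/2$ is fixed below. Note that $\omega\le\kappa'$. Let $\xi$ be exchangeable, with $\E\xi_j=\omega'\in[0,\omega]$, and let $x=x(u,v,w)$ with $u,v,w\in(1-\delta,1+\delta)$.

The difference $I_{j,+}(x)-I_{j,-}(x)$ equals $\xi_j$ on $\mathcal S_1$ and $-\xi_j$ on $\mathcal S_2$. It vanishes outside $\mathcal S_1\cup\mathcal S_2\cup\mathcal D_j$. Let $\nu_a$ be the mean of $U^{-\gamma}$ on $J_a$, so that $\nu_1-\nu_2=Q^{-\gamma}(2-2^{1-\gamma})/(1-\gamma)$. On $\mathcal S_1$ and $\mathcal S_2$, the coordinates that exceed their thresholds are exactly the listed ones. Therefore
\[
\E[W(x)\mid\xi,\mathcal S_1]-\E[W(x)\mid\xi,\mathcal S_2]=H-(1+\eps)\frac{u-v}m\sum_{l=1}^m\xi_l,\qquad H:=(\nu_1-\nu_2)\big(2\bar p^\gamma\one_{\{\ell>0\}}-p^\gamma\big).
\]
By \eqref{eq:orders}, $|H|\asymp\varrho q^{-\gamma}$, so that
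\begin{equation}\label{eq:tilt}
Q\,\omega\,|H|\asymp\kappa'\eps\eta .
\end{equation}
Since $g=\eps T\one-WI$, we obtain
\begin{equation}\label{eq:difference}
\partial_{j,-}\Phi(x)-\partial_{j,+}\Phi(x)=Q\omega'H-Q(1+\eps)\frac{u-v}m\sum_{l=1}^m\E[\xi_l\xi_j]+\E\big[W(x)(I_{j,+}(x)-I_{j,-}(x))\one_{\mathcal D_j}\big].
\end{equation}

Changing $\xi$ amounts to exchanging the members of some pairs. At $x^0$, this affects neither $g_{j,+}+g_{j,-}$ nor the driver coordinates of $g$, so their expectations remain zero. By \eqref{eq:difference} and \eqref{eq:tilt},
\begin{equation}\label{eq:gradient0}
\|\nabla\Phi(x^0)\|_\infty=Q\omega'|H|/2\le C\kappa'\eps\eta .
\end{equation}

By convexity and symmetry, $\Phi$ has a minimizer of the form $e=x(u,v,w)$. Put $\theta:=\max\{|u-1|,|v-1|,|w-1|\}$, so that $\theta\le\|e-x^0\|\le4\theta$. We apply Lemma \ref{lem:identity} to $e$ and $x^0$, and keep only the coordinates at which $\theta$ is attained. Their total weight is at least one, and each has moved by at least $\theta/m$. Each $Z$ has density at least $cp$ on $(1-\delta,1+\delta)$, so for these coordinates $\E\Lambda$ is at least $cp(\theta\wedge\delta)^2$ times the weight. With \eqref{eq:gradient0}, this gives
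\[
c\Big(\frac1m+\eps\Big)\,\theta\,p\,(\theta\wedge\delta)^2\le\ip{-\nabla\Phi(x^0)}{e-x^0}\le C\kappa'\eps\eta\,\theta .
\]
By \eqref{eq:orders}, $(\theta\wedge\delta)^2\le C\kappa'\delta^2$. We fix $\kappa'$ so small that $\theta\le\delta/2$. The marginal properties noted at the end of Step 1 now give \ref{H1}--\ref{H3} with $K=2$. Thus all these laws belong to $\mathcal P$, and $1\le\|e\|\le8$.

\medskip\noindent\emph{Step 4: separation.} Let the $\xi_j$ be independent with mean $\omega$, and let $e=x(u,v,w)$ be the expectile. At $e$, the left-hand side of \eqref{eq:difference} is zero. We bound the last two terms on its right-hand side.

First, $q\omega^2\le q^{1-\gamma}\omega\le\eta\le\delta/d_1$. By \eqref{eq:orders}, the second term is at most $2Q(1/m+\omega^2)|u-v|\le Cp\delta|u-v|/d_1$ in absolute value.

For the third term, the two indicators differ on a part of $\mathcal D_j$ of probability at most $Cp|u-v|$. On that part, $S(e)\le\delta/m$. If $d\eps\le\delta$, then $\eps T(e)\le8\eps\le8\delta/d_1$. If $d\eps>\delta$, the change made in Step 1 gives $\eps T(e)\le12\eps\delta\le12\delta/d_1$. So $W(e)\le C\delta/d_1$ in both cases.

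It follows that $Q\omega|H|\le Cp\delta|u-v|/d_1$. By \eqref{eq:orders} and \eqref{eq:tilt},
\begin{equation}\label{eq:separation}
|u-v|\ge c\,\delta .
\end{equation}

\medskip\noindent\emph{Step 5: the covariate.} Put $\omega(y'):=\omega\,(1-\|y'-y\|_E^\beta/h^\beta)_+$. For $\sigma\in\{-1,1\}^m$, let $P^\sigma_{y'}$ be the law obtained with independent signs of means $\sigma_j\omega(y')$. It is the image of $P^{\one}_{y'}$ under the exchange of the members of the pairs with $\sigma_j=-1$. So it suffices to check \ref{A1} and \ref{A2} for $\sigma=\one$.

Under any local mixture, the signs are exchangeable with mean in $[0,\omega]$. Step 3 therefore gives \ref{A1}.

For \ref{A2}, note that $\E[g(e)\mid\xi]$ depends on $\xi$ only through the events $\mathcal S_a$. On them, exchanging the members of the pair $l$ changes $W(e)$ and $T(e)$ by at most $2/m$, and changes no indicator outside that pair. Hence flipping $\xi_l$ changes the two coordinates of $\E[g(e)\mid\xi]$ in the pair $l$ by at most $CQ\varrho q^{-\gamma}$, and every other coordinate by at most $CQ/m$. Couple the signs of means $\omega$ and $\omega(y')$ so that each differs with probability $(\omega-\omega(y'))/2$. Since $\E_{P_y}g(e)=0$,
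\[
\|\E_{P_{y'}}g(e)\|_\infty\le CQ\varrho\,q^{-\gamma}(\omega-\omega(y'))\le C\eps\eta\,\|y'-y\|_E^\beta/h^\beta .
\]
This gives \ref{A2} when $h^\beta\ge C\eta$.

\medskip\noindent\emph{Step 6: Assouad's argument.} One observation can be simulated, without knowing $\sigma$, from $Y$, the event drawn in Step 1, and $\xi\one_{\mathcal S_1\cup\mathcal S_2\cup\mathcal S_3}$. If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback--Leibler divergence between the two samples is therefore at most
\[
Cn\,\psi_y(h)\,Q\omega^2\le Cn\,\psi_y(h)\,\frac\eps\varrho\,\eta^2q^{2\gamma-1}=\frac{Cn\eps\psi_y(h)}k .
\]
When $n\eps\psi_y(h)\le ck$, Pinsker's inequality bounds their total variation distance by $1/5$.

Given an estimator $\tilde e$, let $\tilde\sigma_j$ be the sign of $(\tilde e_{j,+}-\tilde e_{j,-})(u-v)$, with $+1$ in case of a tie. If $\sigma$ is drawn uniformly, each $\tilde\sigma_j$ is wrong with probability at least $2/5$. The proportion of wrong signs thus has mean at least $2/5$, and so it is at least $1/5$ with probability at least $1/4$. Under $\sigma$, the expectile satisfies $e_{j,+}-e_{j,-}=\sigma_j(u-v)/m$. Each wrong sign therefore contributes at least $|u-v|/m$ to $\|\tilde e-e_y\|$. We conclude by \eqref{eq:separation} and $\|e_y\|\le8$. \qed

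\section{Auxiliary proofs and results}\label{sec:aux}

\subsection{Proofs of the lemmas of Section \ref{sec:proofs}}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
The identities \eqref{eq:linear} are checked one coordinate at a time, according to the position of $X_j$ relative to $x_j$ and $z_j$. They give
\[
\ip{g(x)}{x-z}=S(x)(S(x)-S(z))+\eps T(x)(T(x)-T(z))+W(x)B(z,x).
\]
Adding the same equality with $x$ and $z$ exchanged yields \eqref{eq:identity}.

For \eqref{eq:tent}, we may assume by symmetry that $z_j<x_j$, and we work on the event $z_j<X_j\le x_j$. There,
\[
W(z)B_j(x,z)\ge(X_j-z_j)(x_j-X_j)\ge\tfrac12(x_j-z_j)\Lambda_j(X_j).
\]
Moreover, $B_j(x,z)$ and $B_j(z,x)$ are both at least $\Lambda_j(X_j)$, and $W(x)+W(z)\ge\eps(\|X-x\|+\|X-z\|)\ge\eps\|x-z\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tails}]
(a) We have $1-\|X\|\le T(e)\le1$. By \ref{H3}, $\E[T(e)(1-I_j)]$ lies in $[1/2,1]$, and \eqref{eq:system} gives the first claim. It follows that $\pi_j:=\E(X_j-e_j)_+\le\eps$, whence $\E S\le d\eps$.

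Let $S_0:=\sum_j((X_j-e_j)_+\wedge e_j)$. Then $S_0\le S$ and $S_0\le\ip eI$, so $\E S_0^2\le\sum_je_j\E[SI_j]\le\eps$. By \ref{H1},
\[
\E(X_j-2e_j)_+\le Ce_j\overline F_j(2e_j)\le C\,\E[(X_j-e_j)_+\wedge e_j].
\]
Hence $\E S\le C\,\E S_0\le C\sqrt\eps$.

(b) and (c) For every $t>0$,
\begin{equation}\label{eq:weak}
\p(X_j-e_j>t)\le C\,\pi_j\,e_j^{1/\gamma-1}\,t^{-1/\gamma}.
\end{equation}
For $t\le e_j$, this follows from Markov's inequality. For $t>e_j$, it follows from \ref{H1} at $s=2e_j$ and from $\overline F_j(2e_j)\le\pi_j/e_j$. Integrating in $t$ the minimum of $\p(A)$ and the bound \eqref{eq:weak} gives $\E[(X_j-e_j)_+\one_A]\le C\pi_j^\gamma(e_j\p(A))^{1-\gamma}$. We sum over $j$ and use H\"older's inequality and (a):
\[
\E[S\one_A]\le C(d_2\eps)^\gamma\,\p(A)^{1-\gamma}=C\eps\,(\p(A)/p_*)^{1-\gamma}.
\]
This gives the first claim of (c), and the second follows by taking $A=\{X_j>e_j\}$ and using (a). Taking $A=\{S>s\}$ gives (b).

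(d) Let $S':=\sum_j(X_j-(1+\varrho)e_j)_+$. By \eqref{eq:weak} and (a), $\E S'\le C\varrho^{1-1/\gamma}\E S=C\,\E S/d_2\le C\eps$. Since $S\le\varrho\ip eI+S'$, we have $(S\wedge2\varrho)^2\le\varrho S\ip eI+2\varrho S'$. The right-hand side has expectation at most $C\eps\varrho$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:growth} and Lemma \ref{lem:class}}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
We normalize $\|e\|=1$, and put $\Delta=x-e$ and $a_j=x_j\vee e_j$. We use Lemma \ref{lem:identity} with $z=e$.

If $\|x\|\ge3$, then \ref{H3} gives $\E[T(x)-T(e)]\ge\|x\|-5/4\ge\|x\|/2$. Thus $G(x)\ge\eps\|x\|^2/4$, which implies \eqref{eq:growth}.

Suppose now that $\|x\|<3$. We claim that, for every $j$,
\begin{equation}\label{eq:coordinate}
\Gamma_j\ge c\,p_*\,\big(|\Delta_j|\vee\eps\|\Delta\|\big)\,\frac{\Delta_j^2}{a_j}.
\end{equation}
Let $b_j=(x_j+e_j)/2$, so that $b_j\ge e_j/2$. If $\overline F_j(b_j\vee e_j)>c_0p_*$, then \ref{H2} gives $f_j\ge c_0p_*/(Ka_j)$ between $e_j$ and $b_j$. Hence $\E\Lambda_j(X_j)\ge cp_*\Delta_j^2/a_j$, and \eqref{eq:coordinate} follows from \eqref{eq:tent}.

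Otherwise, Lemma \ref{lem:tails}(c) shows that $x_j>e_j$ and that $\E[S(e)\one_{\{X_j>b_j\}}]\le\eps/4$. By Lemma \ref{lem:tails}(a),
\[
\Gamma_j\ge\E\big[S(e)(x_j-X_j)\one_{\{e_j<X_j\le b_j\}}\big]\ge\eps\Delta_j/8 .
\]
This also implies \eqref{eq:coordinate}, because $p_*\le\eps$, $\Delta_j\le a_j$ and $\|\Delta\|\le4$.

Finally, the H\"older and Cauchy--Schwarz inequalities give
\[
\sum_{j=1}^d\frac{|\Delta_j|^3}{a_j}\ge\frac{\|\Delta\|^3}{d\,\|a\|},\qquad \sum_{j=1}^d\frac{\Delta_j^2}{a_j}\ge\frac{\|\Delta\|^2}{\|a\|}.
\]
Summing \eqref{eq:coordinate} over $j$, we get $G(x)\ge cp_*(d^{-1}\vee\eps)\|\Delta\|^3/\|a\|$. Since $\|a\|\le\|x\|+\|e\|$, this proves \eqref{eq:growth}. Every minimizer of $\Phi_P$ lies in $(0,\infty)^d$ and satisfies $G=0$, so it equals $e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:class}]
The margins are integrable because $\gamma<1$. Take any sequence of levels tending to one, any sequence of copulas, and corresponding solutions $e$ of \eqref{eq:system}. We first show that $\eps\|e\|\to0$. This is clear along subsequences on which $\|e\|$ is bounded. Along a subsequence on which $\|e\|\to\infty$, let $j$ be the index of the largest coordinate, so that $\overline F_j(e_j)\to0$. By \eqref{eq:system},
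\[
\eps\big(\|e\|F_j(e_j)-\E\|X\|\big)\le\E[S(e)I_j(e)]\le\sum_{i=1}^d\E\big[X_i\one_{\{X_j>e_j\}}\big].
\]
The right-hand side tends to zero, since the margins are fixed and integrable. So $\eps\|e\|\to0$ in both cases.

Now $\E(X_j-e_j)_+\le\eps\|e\|\to0$ for every $j$. As the supports are unbounded, $e_j\to\infty$ for every $j$. Conditions \ref{H1}--\ref{H3} therefore hold eventually along the sequence, which was arbitrary.
\end{proof}

\section*{Conclusion}

For non-negative losses with one-sided marginal tail and hazard bounds, we have determined the minimax sample size of $L^1$-MEEs under arbitrary dependence, up to logarithms, and attained it in one pass over the data. The result covers H\"older dependence on a functional covariate, up to a constant in the radius of the small ball. The hardest portfolios contain positions that move together near their thresholds and separate only during rare, very large losses.

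Several questions remain. We have not tried to minimize the power of the logarithm in \eqref{eq:nstar}, and we do not know whether it can be removed. The algorithm uses $\gamma$, and the bandwidth also uses $K$ and $\beta$, so an adaptive version would be useful in practice. Finally, the worst case is slower than the rate one expects for a well-conditioned copula. It would be of interest to find a single online procedure that attains the best rate for each dependence structure, and to build confidence regions from it.

\end{document}
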